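\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\ad}{\operatorname{ad}}

\begin{document}

\title{On the stabilization of nonholonomic control systems\\ by linear time-periodic feedback laws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that every smooth driftless control-affine system satisfying the bracket-generating condition at the origin is locally asymptotically stabilized, in the sense of classical solutions, by a linear feedback $u=K(t)x$. The gain is a trigonometric polynomial with a prescribed period and an arbitrarily small amplitude. Solutions decay as $O(t^{-1/q})$ with $q\le r(r-1)$, where $r$ is the degree of nonholonomy at the origin. If the origin is a regular point, then $q=2\lfloor r/2\rfloor$, and the corresponding order of decrease per period is optimal among smooth periodic feedback laws and smooth Lyapunov functions with a nondegenerate minimum. Linear feedback achieves semiglobal stabilization for homogeneous systems, but not in general. Explicit gains are given for the multidimensional Brockett integrator.
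\end{abstract}

\section{INTRODUCTION}

We study nonholonomic systems of the form
\begin{equation}\label{sys}
\dot x=\sum_{j=1}^m u_jf_j(x),\qquad x\in D\subseteq\R^n,\quad u\in\R^m,\quad m<n,
\end{equation}
where $D$ is a domain containing $0$ and the vector fields $f_j$ are smooth, that is, of class $C^\infty$. Our only structural assumption is that the $f_j$ and their iterated Lie brackets span $\R^n$ at the origin. When $f_1(0),\dots,f_m(0)$ are independent, Brockett's theorem~\cite{Bro83} rules out continuous time-invariant stabilizers, so we consider feedback laws that depend on time.

In~\cite{Cor92}, it is proved that a system which is bracket-generating in $\R^n\setminus\{0\}$ has a smooth time-periodic global stabilizer. That theorem does not restrict the form of the feedback and gives no rate of convergence. Explicit smooth controllers, nonlinear in the state, are constructed in~\cite{Pom92,TMW95} under additional structural assumptions. Local exponential convergence is obtained in~\cite{MM97,MPS99} with homogeneous feedback laws that are not Lipschitz at the origin, and the design of~\cite{MPS99} covers every degree of nonholonomy. Non-Lipschitz oscillating controls also give exponential convergence~\cite{Zu16,GZ24} and practical hyperexponential convergence~\cite{GHZ26} of sampled solutions.

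In the paper~\cite{ZG25}, Zuyev and Grushkovskaya consider classical solutions for systems with degree of nonholonomy~2. Their feedback is a trigonometric polynomial in time with state-dependent coefficients. Their main result \cite[Theorem~2.2]{ZG25} gives local convergence to the origin for small periods, provided that the coefficients are $C^2$ and vanish at $0$, a Lyapunov function has a negative definite derivative $W$ along the averaged system, and the remainder of the Chen--Fliess expansion is bounded by a multiple of $|W|$. These conditions have to be verified for each system, and no rate is asserted.

The present paper shows that a stabilizer which is a trigonometric polynomial in time always exists, and that its coefficients can be taken \emph{linear} in the state:
\begin{equation}\label{lin}
u=K(t)x,\qquad K(t)=K_0+\sum_{k=1}^{M}\Big(K_k\cos\frac{2\pi kt}{\varepsilon}+K_k'\sin\frac{2\pi kt}{\varepsilon}\Big).
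\end{equation}
The result holds for every degree of nonholonomy and every period $\varepsilon$, and it gives local uniform asymptotic stability with a polynomial rate. Periodic gains are a familiar tool for linear plants~\cite{Bro99}. To our knowledge, it was not known that they suffice for general systems~\eqref{sys}, whose linearization is not stabilizable. The convergence is slower than under the non-Lipschitz laws cited above, and we prove a lower bound for smooth laws that admit a nondegenerate Lyapunov function.

The closest earlier work in terms of method is~\cite{AC10}. There, a prescribed finite jet of a diffeomorphism is realized exactly by a feedback that is polynomial in the state and trigonometric in time. We use the same idea of exact realization. The new difficulty is that linear feedback laws cannot be multiplied by functions of the state, so one has to determine which jets remain available. Our brackets with shear vector fields are in the spirit of~\cite{AL92}.

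Section~\ref{design} contains the main result (Theorem~\ref{main}), the lower bounds (Theorem~\ref{sharp}), and nonlocal versions (Theorem~\ref{global}). In Section~\ref{case}, explicit gains are found for a family of systems that includes the example of~\cite{ZG25}. Section~\ref{concl} lists open questions.

\section{CONTROL DESIGN}\label{design}

We write $L_f\varphi=\nabla\varphi\,f$ and $[f,g]=\frac{\partial g}{\partial x}f-\frac{\partial f}{\partial x}g$. The flow of a vector field $X$ is denoted by $e^{tX}$, and $B_\delta$ is the open ball of radius $\delta$ centered at $0$. For a multi-index $I=(i_1,\dots,i_s)$ of length $|I|=s$, let
$$
f^I=[f_{i_1},[f_{i_2},\dots[f_{i_{s-1}},f_{i_s}]\dots]],\qquad
\Delta_s(x)=\operatorname{span}\{f^I(x):|I|\le s\}.
$$
Throughout the paper we assume that
\begin{equation}\label{larc}
\Delta_r(0)=\R^n
\end{equation}
for some $r$. The least such $r$ is the degree of nonholonomy at the origin, and $r\ge2$ because $m<n$. The origin is \emph{regular} if each $\dim\Delta_s(x)$ is constant near it. In that case $\Delta_2(0)\ne\Delta_1(0)$, since otherwise $\Delta_1$ would be involutive near $0$.

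For an $\varepsilon$-periodic feedback vanishing at $x=0$, the \emph{period map} $P$ sends $x(0)$ to $x(\varepsilon)$ along the classical solutions of the closed-loop system. A smooth function $V$ defined near $0$ is called \emph{nondegenerate} if $V(0)=0$, $\nabla V(0)=0$, and its Hessian at $0$ is positive definite. The letters $c,C$ denote positive constants that may change from line to line.

After renumbering the inputs and making a linear change of coordinates, we may assume that $f_1(0)=e_1$. We write $x=(y,z)$ with $y=x_1$ and $z\in\R^{n-1}$. We identify $\R^{n-1}$ with the hyperplane $\{y=0\}$ and denote by $\Pi$ the projection onto it along $e_1$.

The design is based on the real Lie algebra $\mathcal L$ generated by the vector fields
$$
x_if_j(x),\qquad i=1,\dots,n,\quad j=1,\dots,m.
$$
We will find an asymptotically stable vector field in $\mathcal L$ and then reproduce its flow, up to a finite order, by a feedback~\eqref{lin}.

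All elements of $\mathcal L$ vanish at $0$. For $k\ge1$, let $\mathcal A_k$ be the linear space of homogeneous polynomial vector fields $A$ of degree $k$ such that $X=A+O(\|x\|^{k+1})$ for some $X\in\mathcal L$. Then
\begin{equation}\label{graded}
[\mathcal A_k,\mathcal A_s]\subseteq\mathcal A_{k+s-1},\qquad
\zeta(z)e_1\in\mathcal A_1\ \text{ for every linear form }\zeta.
\end{equation}
Define the subspaces
$$
U_k=\{v\in\R^{n-1}:\ y^kv\in\mathcal A_k\}.
$$

\begin{lemma}\label{span}
For every $s\ge1$, we have $\Pi\Delta_s(0)\subseteq U_1+\dots+U_s$.
\end{lemma}

\begin{proof}
The field $E=x_1f_1\in\mathcal L$ has the diagonal linear part $E_0=ye_1$. By the Poincar\'e--Dulac theorem~\cite[Chap.~5]{Arn88}, there is a polynomial change of coordinates with identity linear part after which $[E_0,E]=O(\|x\|^{s+1})$. Such a change affects neither the spaces $\mathcal A_k$ nor the vectors $f^I(0)$. We keep the notation $(y,z)$ for the new coordinates and denote the old coordinate $x_1$ by $a$. Thus $a=y+O(\|x\|^2)$ and $af_j\in\mathcal L$ for all $j$.

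Consider the finite-dimensional Lie algebra of $s$-jets of vector fields vanishing at $0$. On this space, $\ad E_0$ is diagonalizable, $\ad(E-E_0)$ is nilpotent, and the two operators commute. The projections onto the eigenspaces of $\ad E_0$ are therefore polynomials in $\ad E$, so they preserve the set of jets of elements of $\mathcal L$. A monomial field $y^kz^\beta e_i$ is an eigenvector of $\ad E_0$, with eigenvalue $k-1$ if $i=1$ and eigenvalue $k$ if $i\ge2$.

Take $X\in\mathcal L$ and write
$$
\Pi X(y,0)=\sum_{k=1}^s y^kv_k+O(|y|^{s+1}).
$$
For $1\le k\le s$, the monomial fields with eigenvalue $k$ have degree at least $k$, and those of degree exactly $k$ are $y^ke_i$, $i\ge2$. Hence the component of $X$ with eigenvalue $k$ equals $y^kv_k+O(\|x\|^{k+1})$, which shows that $v_k\in U_k$.

Now let $\zeta$ be a linear form on $\R^{n-1}$ that vanishes on $U_1+\dots+U_s$. We have proved that
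\begin{equation}\label{flat}
\zeta\big(\Pi X(y,0)\big)=O(|y|^{s+1})
\end{equation}
for all $X\in\mathcal L$. The same is then true in the module $\mathcal M$ generated by $\mathcal L$ over the smooth functions near $0$. This module is closed under Lie brackets, and
$$
[af_j,a^kf^I]=a^{k+1}[f_j,f^I]+k(L_{f_j}a)\,a^kf^I-(a^{k-1}L_{f^I}a)\,af_j .
$$
Induction on $|I|$ gives $a^{|I|}f^I\in\mathcal M$. For $|I|\le s$, formula~\eqref{flat} applied to this field yields $\zeta(\Pi f^I(0))=0$. Since $\zeta$ was arbitrary, the lemma follows.
\end{proof}

The directions supplied by Lemma~\ref{span} appear in different degrees. The next lemma brings them to a common odd degree.

\begin{lemma}\label{field}
There exist an even integer $q$, $2\le q\le r(r-1)$, and a field $Z\in\mathcal L$ such that
\begin{equation}\label{Z}
Z(x)=O(\|x\|^{q+1}),\qquad \Pi Z(x)=-\|z\|^qz+O(\|x\|^{q+2}).
\end{equation}
If $\Delta_2(0)\ne\Delta_1(0)$, one can take $q=2\lfloor r/2\rfloor$.
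\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{raise}
U_s\ne\{0\}\quad\Longrightarrow\quad U_k\subseteq U_{k+s-1}\ \text{ for all }k\ge1.
\end{equation}
Let $v\in U_s\setminus\{0\}$ and $w\in U_k$. By~\eqref{graded}, for every linear form $\zeta$,
$$
A=[\zeta(z)e_1,y^sv]=s\,\zeta(z)y^{s-1}v-\zeta(v)y^se_1\in\mathcal A_s,
$$
$$
[y^kw,A]=y^{k+s-1}\big(s\,\zeta(w)v+k\,\zeta(v)w\big)\in\mathcal A_{k+s-1}.
$$
Choose $\zeta$ with $\zeta(v)=1$ and, if $w$ is not a multiple of $v$, with $\zeta(w)=0$. The vector in parentheses is then $(s+k)w$ or $kw$. This proves~\eqref{raise}.

By Lemma~\ref{span} and~\eqref{larc}, $U_1+\dots+U_r=\R^{n-1}$. The linear part of every element of $\mathcal L$ takes values in $\Delta_1(0)$. As $e_1\in\Delta_1(0)$, it follows that $U_1\subseteq\Pi\Delta_1(0)\ne\R^{n-1}$. Hence the set $\Sigma=\{s\le r:U_s\ne\{0\}\}$ contains some $s\ge2$. Put
$$
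q=2\sum_{s\in\Sigma}(s-1)\le r(r-1).
$$
For each $k\in\Sigma$, the number $q+1-k$ is a sum of terms $s-1$ with $s\in\Sigma$. Repeated use of~\eqref{raise} gives $U_k\subseteq U_{q+1}$, and so
\begin{equation}\label{full}
U_{q+1}=\R^{n-1}.
\end{equation}
If $\Delta_2(0)\ne\Delta_1(0)$, then $\Pi\Delta_2(0)\not\subseteq U_1$, and Lemma~\ref{span} implies $U_2\ne\{0\}$. By~\eqref{raise}, the spaces $U_k$ then increase with $k$. In this case~\eqref{full} holds whenever $q+1\ge r$, in particular for $q=2\lfloor r/2\rfloor$.

Finally, for every vector field $A$ and every coordinate $z_i$,
$$
\Pi[z_ie_1,A]=z_i\,\frac{\partial}{\partial y}\Pi A .
$$
Starting from $y^{q+1}v\in\mathcal A_{q+1}$ and taking $q+1$ such brackets, we obtain an element $A\in\mathcal A_{q+1}$ with $\Pi A=(q+1)!\,z^\beta v$. Here $v\in\R^{n-1}$ and the monomial $z^\beta$ of degree $q+1$ are arbitrary. Since $q$ is even, $-\|z\|^qz$ is a linear combination of the maps $z^\beta v$. This gives~\eqref{Z}.
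\end{proof}

To pass from $\mathcal L$ to feedback laws, we apply the Chow--Rashevskii argument on a group of jets (cf.~\cite{AC10}).

\begin{lemma}\label{realize}
Let $X\in\mathcal L$, $N\ge1$, $\varepsilon>0$, and $\kappa>0$. There exist $\tau>0$ and a gain of the form~\eqref{lin} with $\sup_t\|K(t)\|\le\kappa$ whose period map satisfies
$$
P(x)=e^{\tau X}(x)+O(\|x\|^{N+1}).
$$
\end{lemma}

\begin{proof}
Let $\mathcal R$ be the space of $N$-jets of scalar functions at $0$. A field $Y$ vanishing at $0$ induces the linear operator $\widehat Y:\varphi\mapsto L_Y\varphi$ on $\mathcal R$, and $Y\mapsto\widehat Y$ is a Lie algebra homomorphism. Let $\mathcal G\subset GL(\mathcal R)$ be the connected Lie subgroup with Lie algebra $\widehat{\mathcal L}$, and let $d=\dim\mathcal G$. For $K\in L^2([0,\varepsilon];\R^{m\times n})$, put $\mathcal E(K)=\Phi(\varepsilon)$, where
\begin{equation}\label{jets}
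\dot\Phi=\Phi\sum_{i,j}K_{ji}(t)\,\widehat{x_if_j},\qquad \Phi(0)=\mathrm{Id}.
\end{equation}
The end-point map $\mathcal E:L^2\to\mathcal G$ is smooth~\cite[Chap.~8]{ABB20}. The operator $\Phi(t)$ acts by composition with the closed-loop flow. It therefore suffices to achieve $\mathcal E(K)=\exp(\tau\widehat X)$.

System~\eqref{jets} is bracket-generating on $\mathcal G$. By the standard proof of the Chow--Rashevskii theorem~\cite[Chap.~3]{ABB20}, every neighborhood of $0\in\R^d$ contains a point $s^*$ such that, for some $Q_1,\dots,Q_d$ among the operators $\widehat{x_if_j}$, the map
$$
\psi(s)=e^{s_1Q_1}\cdots e^{s_dQ_d}
$$
has rank $d$ at $s^*$. Divide $[0,\varepsilon]$ into $2d$ equal intervals. Let $K^s$ be the piecewise constant gain that successively produces the factors of
$$
\mathcal E(K^s)=\psi(s)\psi(s^*)^{-1}=e^{s_1Q_1}\cdots e^{s_dQ_d}\,e^{-s_d^*Q_d}\cdots e^{-s_1^*Q_1}.
$$
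The gain $K^s$ is affine in $s$. If $s^*$ is small enough, then $\sup_t\|K^s(t)\|\le\kappa/2$ for $s$ near $s^*$. The map $s\mapsto\mathcal E(K^s)$ is a diffeomorphism from a neighborhood of $s^*$ onto a neighborhood of $\mathrm{Id}$ in $\mathcal G$. Hence, for small $\tau>0$, there is a gain $\bar K=K^s$ such that $\mathcal E(\bar K)=\exp(\tau\widehat X)$ and $d\mathcal E(\bar K)$ is onto.

By density, there are $\varepsilon$-periodic trigonometric polynomials $T_1,\dots,T_d$ that are mapped by $d\mathcal E(\bar K)$ to a basis. The implicit function theorem gives continuous functions $\alpha_i(K)$, defined for $K$ near $\bar K$ in $L^2$, such that $\alpha_i(\bar K)=0$ and
$$
\mathcal E\Big(K+\sum_{i=1}^d\alpha_i(K)T_i\Big)=\exp(\tau\widehat X).
$$
Take for $K$ a Fej\'er mean of $\bar K$. These means converge to $\bar K$ in $L^2$ and are bounded by $\kappa/2$. For a mean of sufficiently high order, $K+\sum_i\alpha_i(K)T_i$ is the required gain.
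\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Let system~\eqref{sys} satisfy~\eqref{larc}. There is an even integer $q$, $2\le q\le r(r-1)$, with the following property. For all $\varepsilon>0$ and $\kappa>0$, there exist a linear feedback~\eqref{lin} with $\sup_t\|K(t)\|\le\kappa$, a nondegenerate function $V$, and constants $c,C,\delta>0$ such that:
\begin{itemize}
\item[i)] the period map satisfies
\begin{equation}\label{decr}
V(P(x))-V(x)\le-c\|x\|^{q+2}\qquad\text{for all }x\in B_\delta;
\end{equation}
\item[ii)] every classical solution of~\eqref{sys},~\eqref{lin} with $x(t_0)=x^0\in B_\delta$ exists for all $t\ge t_0$, and
\begin{equation}\label{rate}
\|x(t)\|\le\frac{C\|x^0\|}{\big(1+\|x^0\|^q(t-t_0)\big)^{1/q}} .
\end{equation}
\end{itemize}
In particular, the origin is locally uniformly asymptotically stable. If $\Delta_2(0)\ne\Delta_1(0)$, which holds when $r=2$ or when the origin is regular, one can take $q=2\lfloor r/2\rfloor$.
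\end{theorem}

\begin{proof}
Take $q$ and $Z$ from Lemma~\ref{field}, and put $X=Z-x_1f_1\in\mathcal L$. Since $f_1(0)=e_1$, the flow-box theorem provides a smooth map $\tilde z(x)=z+O(\|x\|^2)$ whose components are first integrals of $f_1$. The function
$$
V(x)=y^2+\|\tilde z(x)\|^2
$$
is nondegenerate, and $L_{x_1f_1}V=2y^2(1+O(\|x\|))\ge y^2$ near $0$. Using~\eqref{Z} and Young's inequality, we obtain, for small $\|x\|$,
$$
\begin{aligned}
L_XV&\le-y^2-2\|z\|^{q+2}+C|y|\,\|x\|^{q+1}+C\|x\|^{q+3}\\
&\le-\tfrac12y^2-2\|z\|^{q+2}+C\|x\|^{q+3}\le-c\|x\|^{q+2}.
\end{aligned}
$$

Choose $K$ and $\tau$ by Lemma~\ref{realize} with $N=q+1$. By Gr\"onwall's inequality, $\|e^{tX}(x)\|\ge c\|x\|$ for $t\in[0,\tau]$, and therefore $V(e^{\tau X}(x))\le V(x)-c\|x\|^{q+2}$. Since $\nabla V=O(\|x\|)$, we also have
$$
V(P(x))-V(e^{\tau X}(x))=O(\|x\|^{q+3}).
$$
This proves~\eqref{decr}.

As $V$ is comparable to $\|x\|^2$, there is $b>0$ such that $V\circ P\le V-bV^{1+q/2}$ on a small sublevel set of $V$. This set is invariant under $P$. For $x\ne0$ in it, the numbers $V_j=V(P^j(x))>0$ satisfy
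$$
V_{j+1}^{-q/2}\ge V_j^{-q/2}\big(1-bV_j^{q/2}\big)^{-q/2}\ge V_j^{-q/2}+\frac{bq}2 .
$$
Thus $\|P^j(x)\|\le C\|x\|(1+j\|x\|^q)^{-1/q}$. Near $0$, the right-hand side of the closed-loop system is bounded by a multiple of $\|x\|$. The norm of a solution therefore changes by at most a fixed factor on any time interval of length $\varepsilon$. Starting the iteration at the first multiple of $\varepsilon$ after $t_0$, we obtain~\eqref{rate}.
\end{proof}

\emph{Remark.} The $(q+1)$-jet of $P$ depends only on $K$ and on the Taylor polynomials of degree $q$ of the $f_j$ at $0$. Hence the same gain stabilizes all systems that share these polynomials. In the setting of~\cite{ZG25}, where $r=2$, Theorem~\ref{main} gives $\|x(t)\|=O(t^{-1/2})$ with no assumption beyond the rank condition.

The next theorem shows that, at a regular point, allowing smooth nonlinear feedback laws does not improve the order in~\eqref{decr}.

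\begin{theorem}\label{sharp}
Let~\eqref{larc} hold, and let $u=h(x,t)$ be a smooth $\varepsilon$-periodic feedback with $h(0,t)=0$. Suppose that its period map satisfies $V\circ P\le V$ near $0$ for some nondegenerate $V$. Then:
\begin{itemize}
\item[a)] there are solutions, starting arbitrarily close to $0$, for which $\liminf_{t\to\infty}t^{1/2}\|x(t)\|>0$;
\item[b)] if $\dim\Delta_{r-1}(x)$ is constant near $0$, there is a smooth regular curve through $0$ on which
$$
V(x)-V(P(x))=O\big(\|x\|^{2\lfloor r/2\rfloor+2}\big).
$$
In particular, \eqref{decr} is then impossible with $q<2\lfloor r/2\rfloor$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $H$ be the Hessian of $V$ at $0$, and let $\Theta=V-V\circ P\ge0$.

a) Let $A$ be the Jacobian matrix of $P$ at $0$. A linear form vanishing on $\Delta_1(0)$ is constant along the solutions of the linearized closed-loop system. Hence $A$ has the eigenvalue $1$, and its center subspace $E^c$ is nontrivial. By the center manifold theorem~\cite{Shu87}, $P$ has a locally invariant $C^4$ manifold tangent to $E^c$.

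We have $A^\top HA\le H$, and the restriction of $A$ to $E^c$ has determinant $\pm1$. The two positive definite forms $A^\top HA$ and $H$ thus have the same determinant on $E^c$, so they coincide there. Consequently, the restriction of $\Theta$ to the center manifold has zero $2$-jet. Its cubic term also vanishes, because $\Theta\ge0$. Therefore $\Theta\le CV^2$ on this manifold near $0$.

An orbit that starts on the manifold close to $0$ stays close to $0$, since $V$ does not increase, and hence stays on the manifold. Along a nonzero orbit of this kind, $V_{j+1}\ge V_j-CV_j^2$, so that $1/V_{j+1}\le1/V_j+2C$. Gr\"onwall's inequality between the instants $j\varepsilon$ completes the proof of~a).

b) Choose a smooth row vector $\omega(x)$ that annihilates $\Delta_{r-1}(x)$ and satisfies $\omega(0)\ne0$. By the implicit function theorem, the equation $\nabla V(x)=\mu\,\omega(x)$ defines a smooth curve $x=\xi(\mu)$ with $\xi(0)=0$ and $\xi'(0)=H^{-1}\omega(0)^\top\ne0$.

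Fix a small $\mu$, and put $x=\xi(\mu)$ and $\rho=|\mu|$. Along the solution starting at $x$, the input is $O(\rho)$ on $[0,\varepsilon]$. We use the truncated Chen--Strichartz formula~\cite{Str87,BLM23}. It states that the end point under an input of size $O(\rho)$ has the form
$$
P(x)=e^{Y}(x)+O(\rho^r),\qquad Y=\sum_{|I|<r}c_If^I,
$$
where the constants $c_I=O(\rho^{|I|})$ depend only on the input.

Let $\eta(t)=e^{tY}(x)$, $t\in[0,1]$, and $v=Y(x)$. The Jacobian matrix of $Y$ is $O(\rho)$, so
$$
\dot\eta(t)=v+O(\rho\|v\|),\qquad \eta(t)-x=t\big(v+O(\rho\|v\|)\big).
$$
The map $\nabla V-\mu\omega$ vanishes at $x$, and its derivative is $H+O(\rho)$ on a ball of radius $O(\rho)$ containing $\eta$. Since $\omega(\eta)\dot\eta=0$, we get
$$
\frac{d}{dt}V(\eta(t))=(\nabla V-\mu\omega)(\eta(t))\,\dot\eta(t)=t\big(v^\top Hv+O(\rho\|v\|^2)\big)\ge0 .
$$
Thus $V(e^Y(x))\ge V(x)$, and $0\le\Theta(\xi(\mu))\le C|\mu|^{r+1}$. This proves~b) for odd $r$. For even $r$, the smooth nonnegative function $\Theta(\xi(\mu))$ cannot have a leading term of the odd degree $r+1$, so it is $O(|\mu|^{r+2})$.
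\end{proof}

We turn to nonlocal stabilization. System~\eqref{sys} in $D=\R^n$ is called \emph{homogeneous} if there are weights $w_i>0$ such that $f_j(\Lambda_\lambda x)=\lambda^{-1}\Lambda_\lambda f_j(x)$ for all $j$ and all $\lambda>0$, where $\Lambda_\lambda=\operatorname{diag}(\lambda^{w_1},\dots,\lambda^{w_n})$. Chained systems and nilpotent approximations are of this type.

\begin{theorem}\label{global}
Let $D=\R^n$, let~\eqref{larc} hold, let $\varepsilon>0$, and let $q$ be as in Theorem~\ref{main}.
\begin{itemize}
\item[a)] If the system is homogeneous, then for every $R>0$ there is a linear feedback~\eqref{lin} for which~\eqref{rate} holds for all $x^0\in B_R$.
\item[b)] If the system is bracket-generating at every point, then there is a smooth $\varepsilon$-periodic globally asymptotically stabilizing feedback that is linear in $x$ near the origin and satisfies~\eqref{decr} and~\eqref{rate} there.
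\end{itemize}
\end{theorem}

\begin{proof}
a) If $x(t)$ solves the closed-loop system with gain $K$, then $\Lambda_\lambda x(t)$ solves it with gain $\lambda K\Lambda_\lambda^{-1}$. It remains to take $K$ from Theorem~\ref{main} and $\lambda$ so large that $B_R\subset\Lambda_\lambda B_\delta$.

b) We alternate two feedback laws in time, a device also used in~\cite{CR94}. Take $K$, $P$, $\delta$, and $C\ge1$ from Theorem~\ref{main} for the period $1$, and put $R=C\delta+1$. Let $h^2=\chi_2(x)K(t)x$, where the smooth function $\chi_2$ equals $1$ on $B_{C\delta}$ and has compact support in $B_R$. The flow under $h^2$ preserves $B_R$ and fixes all points outside it.

By Coron's theorem~\cite{Cor92}, there is a smooth $1$-periodic feedback $h^c$, with $h^c(0,t)=0$, that makes the origin globally asymptotically stable. Let $P_c$ be its period map. Choose successively:
\begin{itemize}
\item an integer $l\ge1$ such that $P_c^l(B_R)\subset B_\delta$;
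\item a number $\eta\in(0,\delta/2)$ such that every solution under $h^c$ that meets $\overline{B_{2\eta}}$ remains in $B_\delta$ afterwards;
\item an integer $k\ge1$ such that $P^k(B_\delta)\subset B_\eta$.
\end{itemize}
Let $h^1=\chi_1(x)h^c(x,t)$, where $\chi_1$ is smooth, equals $0$ on $B_\eta$, and equals $1$ outside $B_{2\eta}$. A solution under $h^1$ either coincides with the solution under $h^c$, or meets $\overline{B_{2\eta}}$ and then remains in $B_\delta$. Let $P_1$ be the time-$l$ map under $h^1$. Then, for every $x$, either $P_1(x)=P_c^l(x)$ or $P_1(x)\in B_\delta$. In particular, $P_1(B_R)\subset B_\delta$. Moreover, $P_1$ is the identity on $B_\eta$.

Let $P_2$ be the time-$k$ map under $h^2$. An orbit of $P_2\circ P_1$ follows $P_c^l$ as long as it stays outside $B_R$, so it enters $B_R$. One step later it lies in $B_\eta$. This ball is invariant, and $P_2\circ P_1=P^k$ on it. Hence all orbits tend to $0$, and~\eqref{decr} holds near $0$.

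Finally, let $\theta$ map $[0,\varepsilon/2]$ smoothly and increasingly onto $[0,1]$, with all derivatives vanishing at the endpoints. For $t\in[0,\varepsilon/2]$, define
$$
h(x,t)=l\dot\theta(t)\,h^1(x,l\theta(t)),\qquad h(x,t+\varepsilon/2)=k\dot\theta(t)\,h^2(x,k\theta(t)),
$$
and extend $h$ periodically. This feedback is smooth and is linear on $B_\eta$. Since the system is driftless, its period map is $P_2\circ P_1$. Estimate~\eqref{rate} follows as in Theorem~\ref{main}.
\end{proof}

\emph{Remark.} Homogeneity in a) cannot be replaced by the assumption of~b). On $\R\times S^2\subset\R^4$, with points $(\sigma,s)$, consider
$$
g_1=\partial_\sigma,\qquad g_2=p_1+\sigma^2p_2+\sigma^4p_3,\qquad p_i(s)=e_i-s_is .
$$
These fields are bracket-generating everywhere, because the $p_i$ span $T_sS^2$. The formula $x=(\sigma,s_1,s_2)/(1-s_3)$ identifies $\R\times(S^2\setminus\{e_3\})$ with $\R^3$. Let $f_j$ be the field $(1-s_3)g_j$ written in the coordinates $x$. This defines a system with $n=3$ and $m=2$ that is bracket-generating at every point.

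Under any feedback $u=K(t)x$ with continuous $K$, the closed-loop vector field is
$$
\sum_{j=1}^2\big(K(t)(\sigma,s_1,s_2)^\top\big)_j\,g_j .
$$
It is smooth on $\R\times S^2$ and odd in $(\sigma,s)$. If the solution from $(0,e_1)$ tends to $(0,-e_3)$, which is the point $x=0$, then the solution from $(0,-e_1)$ tends to $(0,e_3)$, which is at infinity. So no linear feedback attracts both points $x=(0,\pm1,0)$ to the origin.

\section{CASE STUDY}\label{case}

The gain in Theorem~\ref{main} is obtained from the implicit function theorem. We now give it in closed form for the Brockett integrator~\cite{Bro82} with $m\ge2$ inputs:
\begin{equation}\label{brockett}
\dot y_k=u_k,\quad k=1,\dots,m,\qquad \dot z_I=y_iu_j-y_ju_i,\quad I=(ij),\ 1\le i<j\le m.
\end{equation}
In this section $y\in\R^m$, and we abbreviate the last equations as $\dot z=y\wedge u$. For $m=4$, this is the ten-dimensional system studied in~\cite{ZG25} with feedback coefficients that involve powers of $|z_I|$ and sign functions. We use instead
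\begin{equation}\label{explicit}
u_k=-y_k+\gamma\sum_{I\ni k}z_I\cos(\nu_{kI}t),\qquad k=1,\dots,m.
\end{equation}
The frequencies $\nu_{kI}$, $k\in I$, are distinct positive integers that satisfy a nonresonance condition:
\begin{equation}\label{nonres}
\pm\nu\pm\nu'\pm\nu''\pm\nu'''=0\ \text{ only if these four frequencies form two equal pairs}.
\end{equation}
Repetitions are allowed in~\eqref{nonres}. Distinct powers of $4$ satisfy this condition, and for $m=2$ the frequencies $1$ and $2$ suffice.

\begin{proposition}\label{prop}
Under assumption~\eqref{nonres}, for every $\gamma>0$, the solutions of~\eqref{brockett},~\eqref{explicit} starting near the origin satisfy~\eqref{rate} with $q=2$. Any given bounded set lies in the domain of attraction if $\gamma$ is small enough.
\end{proposition}

\begin{proof}
The substitution $(y,z)\mapsto(\gamma y,\gamma^2z)$ reduces the system to the case $\gamma=1$. It is therefore enough to prove the first assertion for $\gamma=1$. The closed-loop system is then
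$$
\dot y=-y+G(t)z,\qquad \dot z=y\wedge G(t)z,
$$
where $G_{kI}=\cos(\nu_{kI}t)$ for $k\in I$ and $G_{kI}=0$ otherwise. As in~\cite{TMW95}, stability is decided by the averaged dynamics of the slow variables. Angle brackets denote the mean over $t\in[0,2\pi]$.

Put $a_\nu=1/(1+\nu^2)$. Let $B^\pm$ be obtained from $G$ by replacing each $\cos\nu t$ with $b^\pm_\nu=a_\nu(\cos\nu t\pm\nu\sin\nu t)$, so that $B^\pm\pm\dot B^\pm=G$. The function $B^+w\wedge Gw$ has zero mean because the frequencies are distinct. Define periodic functions $p(t,w)$, $Y(t,w)$, $\tilde p(t,w)$, homogeneous polynomials in $w$ of degrees $2$, $2$, $3$, by
$$
\partial_tp=B^+w\wedge Gw,\qquad \partial_tY+Y=Gp,\qquad
\partial_t\tilde p=Y\wedge Gw+B^+w\wedge Gp-\Gamma(w),
$$
where $\langle p\rangle=\langle\tilde p\rangle=0$ and $\Gamma(w)=\langle Y\wedge Gw+B^+w\wedge Gp\rangle$. The local periodic change of variables $y=B^+w+Y+\xi$, $z=w+p+\tilde p$ gives
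\begin{equation}\label{normal}
\dot\xi=-\xi+O(\|\xi\|\|w\|+\|w\|^3),\qquad
\dot w=\Gamma(w)+O(\|\xi\|\|w\|+\|w\|^4).
\end{equation}

It remains to compute $\Gamma$. Integration by parts yields $\langle Y\wedge Gw\rangle=\langle Gp\wedge B^-w\rangle$, and hence
\begin{equation}\label{Gamma}
\Gamma(w)=\big\langle(B^+-B^-)w\wedge Gp\big\rangle .
\end{equation}
The nonzero entries of $B^+-B^-$ are $2\nu a_\nu\sin\nu t$. For $I=(ij)$,
$$
p_I=\sum_{J\ni i,\ L\ni j}w_Jw_L\,p_{\nu_{iJ},\nu_{jL}},
$$
where $p_{\alpha,\beta}=-p_{\beta,\alpha}$ is the zero-mean primitive of $b^+_\alpha\cos\beta t-b^+_\beta\cos\alpha t$. This primitive contains only the frequencies $|\alpha\pm\beta|$.

Each term of~\eqref{Gamma} contains a mean $\langle\sin\alpha t\,\cos\beta t\;p_{\alpha',\beta'}\rangle$ with $\alpha\ne\beta$ and $\alpha'\ne\beta'$. By~\eqref{nonres}, it vanishes unless $\{\alpha',\beta'\}=\{\alpha,\beta\}$. Only the odd part of $p_{\alpha,\beta}$ contributes, and this part is a primitive of $(a_\alpha-a_\beta)\cos\alpha t\cos\beta t$. Therefore
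$$
\langle\sin\alpha t\,\cos\beta t\;p_{\alpha,\beta}\rangle
=\frac{a_\alpha-a_\beta}{8}\Big(\frac1{\alpha+\beta}+\frac1{\alpha-\beta}\Big)=-\frac{\alpha a_\alpha a_\beta}{4}.
$$
Each frequency determines its row and its column in $G$. Collecting the terms, we find for $I=(ij)$ that
$$
\Gamma_I(w)=-\frac{w_I}{2}\Big(a_{\nu_{jI}}\sum_{J\ni i}(\nu_{iJ}a_{\nu_{iJ}})^2w_J^2+a_{\nu_{iI}}\sum_{J\ni j}(\nu_{jJ}a_{\nu_{jJ}})^2w_J^2\Big).
$$
All coefficients in parentheses are positive, and the term with $J=I$ is present. Thus $w^\top\Gamma(w)\le-c\|w\|^4$.

Let $V=\|w\|^2+\mu\|\xi\|^2$ with a sufficiently large constant $\mu$. By~\eqref{normal} and Young's inequality,
$$
\dot V\le-c\big(\|w\|^4+\|\xi\|^2\big)\le-c'V^2
$$
near the origin, with some $c'>0$. Integration gives~\eqref{rate} with $q=2$.
\end{proof}

For example, the three-dimensional integrator is locally asymptotically stabilized by
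$$
u_1=-y_1+z\cos t,\qquad u_2=-y_2+z\cos2t .
$$

\section{CONCLUSIONS AND FUTURE WORK}\label{concl}

Theorem~\ref{main} shows that the bracket-generating condition alone guarantees local stabilization of classical solutions by a linear periodic feedback, for any degree of nonholonomy. At regular points, the resulting order of decrease of a nondegenerate Lyapunov function is the best possible for smooth periodic laws. For $r=2$, and at regular points with $r=3$, the decay rate $t^{-1/2}$ is also optimal among the laws that admit such a function.

Several questions remain open. We have no closed formula for the gain of a general system and no bound on the number of harmonics in~\eqref{lin}. The construction relies on the exact cancellation of low-order terms of the period map, and we do not claim robustness to errors in the Taylor coefficients of the $f_j$ of degree at most $q$. For $r\ge4$, Theorem~\ref{sharp} does not determine the best decay exponent of the solutions themselves. It would also be useful to characterize the nonhomogeneous systems for which linear feedback achieves semiglobal stabilization.

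\end{document}
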